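# Optimal Rounding of the Cut-Set Model for Robust Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-commodity robust network design, integer edge capacities have to support each of several traffic scenarios. Álvarez-Miranda et al. (LNCS 7422, 2012) showed that the cut-set inequalities characterize the feasible integer vectors. We extend this theorem to fractional vectors. Any solution of the inequalities of cost $z$ can be rounded, in expected polynomial time, to a feasible integer vector of cost $z+O(\sqrt{z\tau}+\tau)$, where $\tau$ is the cost of a minimum spanning tree. If every nontrivial cut has requirement at least $k$, this bounds the integrality gap and the approximation ratio by $1+O(1/\sqrt k)$, for arbitrary nonnegative costs and any number of nodes and scenarios. We give instances of this kind with gap $1+\Omega(1/\sqrt k)$. We also show that, for every fixed $k$, approximation within some factor $1+\Omega(1/\sqrt k)$ is NP-hard on such instances.

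**Keywords:** robust network design, cut-set inequalities, integrality gap, iterated rounding, hardness of approximation

## 1 Introduction

Capacity is bought in whole units, while the bounds that guide exact methods for network design come from linear programs. It is therefore important to know how much is lost between the two.

In the Robust Network Design (RND) problem, the input is a connected undirected graph $G=(V,E)$ on $n$ nodes, costs $c\ge 0$, and scenarios $b^1,\dots,b^K\in\mathbb Z^V$ whose entries sum to zero. The goal is a cheapest $u\in\mathbb Z^E_{\ge0}$ under which each scenario, taken alone, admits a single-commodity flow. The *requirement* of $S\subseteq V$ is $R(S)=\max_q|\sum_{v\in S}b^q_v|$. Álvarez-Miranda et al. [1, Theorem 1] prove that an integer vector $u\ge0$ is feasible exactly if $u(\delta(S))\ge R(S)$ for all $S$. They also give instances whose integrality gap approaches 2. Facets and a branch-and-cut method appear in [2].

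Tree embeddings give a logarithmic approximation ratio; see Oriolo, Sanità and Zenklusen [13]. Guruganesh et al. [7] conjecture a constant ratio for a single-sink version. Karger's sampling method [10] gives $1+O(\sqrt{\log n/k})$ if all nontrivial cuts have requirement at least $k\ge\log n$. For the special requirement $R\equiv k$, Hershkowitz, Klein and Zenklusen [8] show that the best possible ratio is $1+\Theta(1/k)$ unless P = NP.

The closest earlier result is the spectral rounding theorem of Lau and Zhou [11]. It turns a fractional vector $x$ into an integer vector that dominates $x$ on all cuts and costs $(1+O(\varepsilon))\,c\cdot x+O(nc_{\max}/\varepsilon)$. Their vector even dominates the Laplacian of $x$, and it respects unit upper bounds. We claim neither property. However, $nc_{\max}$ can exceed the optimum by an unbounded factor.

Here we replace $nc_{\max}$ by the cost of a minimum spanning tree and keep the optimal dependence $1/\varepsilon$. The rounding theorem holds for all RND instances, and for integer vectors it reduces to the characterization in [1]. Call an instance *$k$-connected* if $R(S)\ge k$ for all $\emptyset\ne S\subsetneq V$, where $k\ge1$. In such an instance every node is a terminal of some scenario. We show that on $k$-connected instances the worst integrality gap is $1+\Theta(1/\sqrt k)$. Unless NP $\subseteq$ BPP, this is also the best ratio attainable in randomized polynomial time. In particular, the rate $1/k$ of [8] does not extend to general scenarios. For $k=1$ we obtain the conjecture of [7] in the special case that every node other than the sink is a source in some scenario.

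## 2 The Cut-Set Model and Its Fractional Points

This section presents the rounding theorem and its consequences for the integer hull.

### 2.1 The Relaxation

Let
$$Q=\{x\in\mathbb R^E_{\ge0}: x(\delta(S))\ge R(S)\text{ for all }S\subseteq V\},$$
and let $P$ be the convex hull of the feasible integer capacity vectors. By [1, Theorem 1], $P=\operatorname{conv}(Q\cap\mathbb Z^E)$. By [1, Lemma 3], one can separate, and hence optimize, over $Q$ in polynomial time. We start with a standard estimate.

**Lemma 1.** *In a $k$-connected instance, a minimum spanning tree costs at most $2\,c\cdot x/k$ for every $x\in Q$.*

*Proof.* Let $n_t$ be the number of components formed by the edges of cost at most $t$. The tree costs $\int_0^\infty(n_t-1)\,dt$. If $n_t\ge2$, the inequalities for these components give $x(\{e:c_e>t\})\ge kn_t/2$. Integrate over $t$. □

### 2.2 Rounding of Fractional Points

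We say that a forest $T\subseteq E$ *covers* $x$ if it connects the two ends of every edge with $x_e\notin\mathbb Z$. A spanning tree covers every vector, and the empty forest covers every integer vector.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $x\in Q$, let $T$ cover $x$, and put $\varphi=c\cdot(x-\lfloor x\rfloor)$ and $\tau=c(T)$. Then some feasible integer vector $u\ge\lfloor x\rfloor$ satisfies*
$$c\cdot u\le c\cdot x+C\big(\sqrt{\varphi\tau}+\tau\big).$$
*For rational data, $u$ can be found in expected polynomial time.*

The method is an iterated rounding in the sense of Jain [9], but progress comes from a random perturbation of the costs. Random objectives were used for partial colorings by Eldan and Singh [6]. Below, $C_0$ is the integer constant of Lemma 3.

> **Algorithm 1.** Set $u:=\lfloor x\rfloor$ and $y:=x-u$. Throughout, $F=\{e\notin T:y_e>0\}$.
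>
> While $c(F)>(2048C_0)^2\tau$:
> 1. Let $\varepsilon$ be the power of two with $256C_0\sqrt{\tau/c(F)}\le\varepsilon<512C_0\sqrt{\tau/c(F)}$.
> 2. For $e\in F$ set $c'_e:=(1+\varepsilon g_e)c_e$, with independent uniform $g_e\in\{\frac14,\frac12,\frac34,1\}$. For $e\in T$ set $c'_e:=c_e$.
> 3. Find an optimal vertex $y'$ of $\min\{c'\cdot y': y'\in\mathbb R_{\ge0}^{F\cup T},\ u+y'\in Q\}$.
> 4. If $c(\{e\in F:y'_e>0\})>c(F)/2$, go back to Step 2.
> 5. Set $u:=u+\lfloor y'\rfloor$ and $y:=y'-\lfloor y'\rfloor$.
>
> Return $u+\lceil y\rceil$.

*Proof.* If $\tau=0$, take $\lfloor x\rfloor+|E|\chi^T$. This vector is feasible because every cut that contains a fractional edge meets $T$. Otherwise, round up all edges of cost zero and run Algorithm 1. It maintains $u+y\in Q$, so its output is feasible.

Let $s_i$ and $\varepsilon_i$ be the values of $c(F)$ and $\varepsilon$ in round $i$ of the while loop. We have $s_{i+1}\le s_i/2$, and the stopping rule gives $\sum_i\varepsilon_i\le\frac14(1-2^{-1/2})^{-1}<1$. The current $y$ is feasible in Step 3 and has entries below 1. Therefore
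$$c\cdot y'\le c'\cdot y'\le c'\cdot y\le c\cdot y+\varepsilon_i\min(s_i,\,c\cdot y).$$
In particular, $c\cdot y\le\varphi\prod_i(1+\varepsilon_i)\le3\varphi$ at all times. The total increase of $c\cdot(u+y)$ is thus at most
$$512C_0\sqrt\tau\,\sum_i\min\big(\sqrt{s_i},\,3\varphi/\sqrt{s_i}\big)=O(\sqrt{\varphi\tau}),$$
since the terms decay geometrically on both sides of $s_i=3\varphi$. The final rounding adds at most $c(F)+c(T)=O(\tau)$.

There are at most $1+\log_2(c(E)/\tau)$ rounds. By Lemma 2 below, each solves at most four linear programs in expectation. The entries of a vertex $y'$ are at most $\max_SR(S)$, so all numbers keep polynomial size. □

It remains to show that the test in Step 4 is passed often enough.

**Lemma 2.** *Each trial passes the test in Step 4 with probability at least $1/4$.*

For weights $\mu=(\mu_S)_{S\subseteq V}\ge0$, let $\rho_\mu(e)$ be the total weight of the sets that separate the ends of $e$. Throughout, the $\xi_e$ are independent uniform signs. The main technical result is the following estimate, whose proof is given in the Appendix.

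**Lemma 3.** *There is an absolute constant $C_0$ such that, if a forest $T$ connects the ends of every edge in $F\subseteq E$, then*
$$\mathbb E\,\sup\Big\{\Big|\sum_{e\in F}\xi_e\rho_\mu(e)\Big| : \mu\ge0,\ \rho_\mu\le c\text{ on }F\cup T\Big\}\le C_0\sqrt{c(F)\,c(T)}.$$

We also use the contraction principle [12, Theorem 4.12]. If $A\subseteq\mathbb R^F$ is bounded, the functions $\psi_e$ are $\lambda$-Lipschitz with $\psi_e(0)=0$, and $p\ge1$, then
$$\mathbb E\sup_{a\in A}\Big|\sum_e\xi_e\psi_e(a_e)\Big|^p\le(2\lambda)^p\;\mathbb E\sup_{a\in A}\Big|\sum_e\xi_ea_e\Big|^p.\tag{1}$$

*Proof (of Lemma 2).* Let $M$ be the set of all $\mu\ge0$ with $\rho_\mu\le2c$ on $F\cup T$. An optimal dual solution for Step 3 lies in $M$. By complementary slackness, it satisfies $\rho_\mu(e)=c'_e$ whenever $y'_e>0$. With
$$\psi_e(t)=\max\big(0,\ c_e-4|t-c'_e|/\varepsilon\big),$$
we obtain
$$c(\{e\in F:y'_e>0\})\le\sup_{\mu\in M}\sum_{e\in F}\psi_e(\rho_\mu(e)).$$
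The random functions $\psi_e$ are independent and $(4/\varepsilon)$-Lipschitz, and they vanish at 0. For fixed $t$, the four possible values of $\psi_e(t)$ sum to at most $c_e$, so $\mathbb E\psi_e(t)\le c_e/4$. By symmetrization, (1) and Lemma 3, the expected supremum is at most
$$\frac{c(F)}4+2\,\mathbb E\sup_{\mu\in M}\Big|\sum_e\xi_e\psi_e(\rho_\mu(e))\Big|\le\frac{c(F)}4+\frac{32C_0\sqrt{c(F)\tau}}{\varepsilon}\le\frac38c(F).$$
Markov's inequality finishes the proof. □

### 2.3 Comparison of the Relaxation with the Integer Hull

**Corollary 1.** *There is an absolute constant $C'$ such that:*

*(a) If $x\in Q$, $T$ covers $x$ and $0<\varepsilon\le1$, then $x+\varepsilon(x-\lfloor x\rfloor)+(C'/\varepsilon)\chi^T\in P$.*

*(b) Every $k$-connected instance satisfies $(1+C'/\sqrt k)\,Q\subseteq P\subseteq Q$. A solution within a factor $1+C'/\sqrt k$ of the LP value can be found in expected polynomial time.*

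*Proof.* The polyhedron $P$ has recession cone $\mathbb R^E_{\ge0}$. So $v\in P$ if and only if $c\cdot v\ge\min_{u\in P}c\cdot u$ for all $c\ge0$. Part (a) follows from Theorem 1 and $C\sqrt{\varphi\tau}\le\varepsilon\varphi+C^2\tau/(4\varepsilon)$. For (b), apply Theorem 1 with a minimum spanning tree, and use $\varphi\le c\cdot x$ and Lemma 1. □

For integer $x$ and $T=\emptyset$, part (a) reads $x\in P$, which is the statement of [1].

## 3 A Class of Instances with Matching Gap and Hardness

One construction shows that neither the relaxation nor an efficient algorithm can do better. It amplifies a constant gap to a square-root discrepancy, in the spirit of Charikar, Newman and Nikolov [3].

Let $\mathcal H=(W,\mathcal T)$ be a connected hypergraph whose edges are triples. Its *defect* is
$$\eta=\min_{y\in\mathbb Z_{\ge0}^{\mathcal T}}\ \sum_{p\in W}\Big|\sum_{t\ni p}y_t-1\Big|.$$
Let $I$ be the node set of the complete bipartite graph $K_{k,k}$, and let $\partial A$ be the set of its edges that leave $A\subseteq I$. To *ship* $m$ units from $v$ to $v'$ means to add $m$ to the balance of $v$ and $-m$ to that of $v'$.

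**Definition 1.** *The instance $\mathcal I_k(\mathcal H)$ has node set $(W\cup\mathcal T)\times I$ and unit costs. There is an* inner edge *between $(t,i)$ and $(t,j)$ for each $t\in\mathcal T$ and each edge $ij$ of $K_{k,k}$. There is a* link *between $(t,i)$ and $(p,i)$ for each $t\in\mathcal T$, $p\in t$ and $i\in I$. The scenarios are as follows.*

- *For $p\in W$ and $i\in I$, scenario $[p,i]$ ships $k$ units from $(p,i)$ to each of its neighbors.*
- *For $p\in W$ and $A\subseteq I$, scenario $[p,A]$ ships one unit from $(p,i)$ to $(p,j)$ for each $ij\in\partial A$ with $i\in A$. It also ships $k$ units from $(t,i)$ to $(p',i)$ for all $i\in A$, $t\ni p$ and $p'\in t\setminus\{p\}$.*

**Lemma 4.** *Let $z_0=k^2(|W|/3+6|\mathcal T|)$.*

*(a) The instance is $k$-connected.*

*(b) A fractional perfect matching $y$ of $\mathcal H$ yields a point of $Q$ of cost $z_0$, which is integral if $y$ is.*

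*(c) Every feasible integer vector costs at least $z_0+\eta k^{3/2}/6$.*

*Proof.* (a) If $\delta(S)$ contains a link at $(p,i)$, scenario $[p,i]$ gives $R(S)\ge k$. Otherwise, since $\mathcal H$ is connected, $S=(W\cup\mathcal T)\times A$ with $\emptyset\ne A\ne I$. Then scenario $[p,A]$ gives $R(S)\ge|\partial A|\ge k$.

(b) Put capacity $k$ on each link and $y_t$ on the inner edges of $t$. The cost is $z_0$. Route each shipment of $k$ units on its link. Route a fraction $y_t$ of each unit shipment along $(p,i),(t,i),(t,j),(p,j)$. The unit shipments use only links at nodes $(p,\cdot)$ and put at most $k$ on each, so all capacities are respected.

(c) Let $u$ be feasible and integral. Let $\beta$ be its total on the inner edges minus $k^2|W|/3$. Let $\lambda$ be the sum of $u_e-k$ over all links. Then $c\cdot u-z_0=\beta+\lambda$. The inequalities for the single nodes $(p,i)$ give $\lambda\ge0$.

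Put $D^p_{ij}=\sum_{t\ni p}u_{(t,i)(t,j)}-1$. Let $\lambda_p(A)$ be the sum of $u_e-k$ over the links between $(t,i)$ and $(p',i)$ with $i\in A$, $t\ni p$ and $p'\ne p$. The inequality for the set $(\{p\}\cup\{t:t\ni p\})\times A$ in scenario $[p,A]$ gives
$$\sum_{ij\in\partial A}D^p_{ij}+\lambda_p(A)\ge0.$$
Add the inequality for $I\setminus A$. With $\sigma_i=1$ on $A$ and $\sigma_i=-1$ elsewhere, the result is
$$\sum_{ij}D^p_{ij}\sigma_i\sigma_j\le\sum_{ij}D^p_{ij}+\lambda_p(I),\tag{2}$$
where the sums run over the edges of $K_{k,k}$.

Choose the signs on one side of $K_{k,k}$ at random and those on the other side optimally. Khintchine's inequality gives $\mathbb E|\sum_ja_j\sigma_j|\ge\|a\|_2/\sqrt3\ge\|a\|_1/\sqrt{3k}$ for $a\in\mathbb R^k$. Hence, for each $p$, some choice of $A$ makes the left side of (2) at least $\sum_{ij}|D^p_{ij}|/\sqrt{3k}$.

Now sum over $p$. For each of the $k^2$ edges $ij$ we have $\sum_p|D^p_{ij}|\ge\eta$. On the right side, inner edges are counted three times and links twice. So
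$$\eta k^2/\sqrt{3k}\le3\beta+2\lambda\le3(c\cdot u-z_0).\qquad□$$

**Theorem 2.** *There is an absolute $\gamma>0$ such that the following holds for every fixed integer $k\ge1$.*

*(a) Some $k$-connected instance with unit costs has integrality gap at least $1+\gamma/\sqrt k$.*

*(b) It is NP-hard to approximate RND within $1+\gamma/\sqrt k$ on $k$-connected instances with unit costs.*

*Proof.* (a) Let $W$ be the six edges of $K_4$, and let $\mathcal T$ be its four stars. Then $y\equiv\frac12$ is a fractional perfect matching. Any two stars intersect, so $\eta\ge1$. Since $z_0=26k^2$, Lemma 4 gives a gap of at least $1+1/(156\sqrt k)$.

(b) Petrank [14] showed that there are constants $h$ and $\alpha>0$ for which the following problem is NP-hard. Given a three-dimensional matching instance in which each element lies in at most $h$ triples, decide whether it has a perfect matching or every matching misses at least $\alpha|W|$ elements. We may assume that each element lies in some triple.

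Suppose an integer vector $y\ge 0$ covers all but $m$ elements exactly once. The triples in its support that avoid these $m$ elements form a matching that misses at most $3hm$ elements. In the second case we therefore have $\eta\ge\alpha|W|/(3h)$. Moreover, $z_0\le3hk^2|W|$.

Build $\mathcal I_k$ for each component of the hypergraph. For fixed $k$ this takes polynomial time. Both $z_0$ and $\eta$ are additive over components. By Lemma 4, the optimal values sum to at most $z_0$ in the first case, and to at least $z_0\big(1+\alpha/(54h^2\sqrt k)\big)$ in the second. Any smaller approximation factor distinguishes the two cases. □

The instance in (a) has $20k$ nodes, and its fractional point has $\varphi=2k^2$. Rounding loses at least $k^{3/2}/6$, so the term $\sqrt{\varphi\tau}$ in Theorem 1 has the right order. Taking $\varepsilon=1/(24\sqrt k)$ shows that the factor $1/\varepsilon$ in Corollary 1(a) is needed as well.

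## 4 Conclusions and Future Research

On $k$-connected instances, the cut-set relaxation has worst-case relative error $\Theta(1/\sqrt k)$, and no efficient algorithm improves this order unless NP $\subseteq$ BPP. Theorem 1 applies to all instances, but its guarantee is weak when every covering forest costs much more than the LP solution. We have not optimized the constants. Two questions remain: whether Algorithm 1 can be derandomized, and whether the lower bounds need a number of scenarios exponential in $k$.

## Appendix

We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$.

Let $X$ be a convex subset of a real vector space with a seminorm, and let $d$ be the induced distance. Call $\rho$ *admissible* if $\rho\le d$ and $\rho(p,q)=\|\Phi(p)-\Phi(q)\|_1$ for some map $\Phi$ from $X$ to some $\mathbb R^m$. For a finite family $F$ of pairs of points, with repetitions allowed, put
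$$d(F)=\sum_{e\in F}d(e),\qquad \mathcal R(F)=\mathbb E\sup_{\rho\text{ admissible}}\Big|\sum_{e\in F}\xi_e\rho(e)\Big|.$$
A *tree in $X$* is a finite tree whose nodes are placed at points of $X$, not necessarily distinct. Its length is the sum of $d$ over its edges.

**Proposition 1.** *If all ends of pairs in $F$ are nodes of a tree in $X$ of length at most $L$, then $\mathcal R(F)\lesssim\sqrt{d(F)L}$.*

*Proof (of Lemma 3).* By Cauchy–Schwarz, it suffices to treat one component of $T$. Let $X$ be the simplex of probability vectors on its nodes. For each $\mu$ allowed in the lemma, put $\Phi_\mu(p)=(\mu_S\,p(S))_S$. Define $d(p,q)=\sup_\mu\|\Phi_\mu(p)-\Phi_\mu(q)\|_1$. This is a seminorm of $p-q$. It is finite because $p-q$ is a linear combination of differences along tree edges. Each $\Phi_\mu$ defines an admissible extension of $\rho_\mu$, and $d\le c$ on the edges of $F\cup T$ in the component. Apply Proposition 1. □

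To prove the proposition, we first modify the tree so that every pair either has a short tree path or has both ends near a small exceptional set. We then bound two special kinds of families and combine the bounds.

A *unit tree* is a tree $T$ in $X$ whose adjacent nodes have distance at most 1. Let $|T|$ be its number of edges, and let $\operatorname{dist}_T\ge d$ count the edges on a tree path. A *cut measure* is a nonnegative weighting $\mu$ of the node subsets of $T$ with $\rho_\mu\le d$. Its total weight is $|\mu|$. Thresholding the coordinates of $\Phi$ shows that every admissible $\rho$ agrees on the nodes of $T$ with $\rho_\mu$ for some cut measure. Finally, put $r_j=32^j$.

### A.1 Modifying the Tree

The next proof pays for shortcuts by shrinking a subtree, an idea from the analysis of light spanners [4].

**Lemma 5.** *Let $T^0$ be a unit tree with $\ell\ge1$ edges, and let $J$ be minimal with $r_J\ge\ell$. There are a unit tree $T$ with $|T|\le2\ell$ that contains all nodes of $T^0$, and node sets $Z_0,\dots,Z_J$ with $\sum_jr_j|Z_j|\lesssim\ell$, such that the following holds for $j\le J$. If nodes $a,b$ of $T^0$ satisfy $d(a,b)\le r_j$, then $\operatorname{dist}_T(a,b)\le22r_j$, or both $a$ and $b$ are within tree distance $22r_j$ of $Z_j$.*

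*Proof.* We construct unit trees $T^j$ with subtrees $H^j$ such that every node of $T^j$ is within tree distance $r_j$ of $H^j$. Start with $H^0=T^0$. In stage $j=0,\dots,J$, write $r=r_j$ and $H=H^j$, and proceed as follows.

*Selection.* Let $D_j$ be the set of nodes whose degree in $H$ is not 2. Call $p\in H$ *eligible* if its tree distance from $D_j$ exceeds $20r$ and some $q(p)\in H$ satisfies
$$d(p,q(p))\le3r,\qquad\operatorname{dist}_H(p,q(p))>20r.$$
Let $A_j$ be a maximal set of eligible nodes at pairwise tree distance more than $20r$. For $p\in A_j$, the ball $I_p$ of radius $10r$ in $H$ is a path made of two *arms* of $10r$ edges. These balls are disjoint, and $q(p)\notin I_p$.

Draw an arc $p\to p'$ if $q(p)\in I_{p'}$. Out-degrees are at most 1, so the resulting graph is 3-colorable. Choose an independent set $A'_j$ with $|A'_j|\ge|A_j|/3$.

*Exchange.* For each $p\in A'_j$, add a new path of $3r$ edges along the segment from $p$ to $q(p)$. Regard each arm at a node of $A'_j$ as one edge. Without these arms, the enlarged $H$ is a forest, because each new path is pendant at $q(p)$. Extend this forest by arms to a spanning tree $H'$ of the enlarged $H$. Exactly $|A'_j|$ arms are left out, so
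$$|H'|=|H|-7r|A'_j|.$$
Obtain the tree $T^{j+1}$ from $T^j$ by adding the new paths and deleting, from each omitted arm, its edge at $p$. Every node of $T^{j+1}$ is within tree distance $11r$ of $H'$.

*Trimming.* Root $H'$ anywhere. The *height* of a node is its largest tree distance to a descendant. Let $H^{j+1}$ consist of the root and all nodes of height at least $10r$ in $H'$. Every node of $T^{j+1}$ is within tree distance $21r\le r_{j+1}$ of it. If $H^{j+1}$ has $\lambda_j$ non-root leaves, then at least $10r\lambda_j$ edges were trimmed, and $|D_{j+1}|\le2\lambda_j+2$.

Since the subtrees start with $\ell$ edges,
$$\sum_jr_j\big(7|A'_j|+10\lambda_j\big)\le\ell.\tag{3}$$
Put $T=T^{J+1}$. By (3), $|T|\le2\ell$. Let $Z_j$ consist of $D_j$, $A_j$, and the ends of all edges deleted in the exchanges of stages $j,\dots,J$. The bound on $\sum_jr_j|Z_j|$ follows from (3), $|D_0|\le\ell+1$, $r_J\le32\ell$, and the geometric growth of $r_j$.

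Now let $d(a,b)\le r=r_j$, and let $a',b'$ be the nodes of $H^j$ nearest to $a,b$ in $T^j$. Then $d(a',b')\le3r$.

- Suppose $\operatorname{dist}_{H^j}(a',b')\le20r$. The path from $a$ to $b$ in $T^j$ has at most $22r$ edges. Either it survives in $T$, or walking along it from either end up to the first deleted edge reaches $Z_j$.
- Otherwise each of $a',b'$ is eligible or within $20r$ of $D_j$. So $a$ and $b$ have paths of at most $21r$ edges in $T^j$ to $D_j\cup A_j$. Following such a path to its end, or to its first deleted edge, reaches $Z_j$ in $T$. □

### A.2 Two Special Families

Root the unit tree $T$, and let every non-leaf node choose a child of maximum height. Join the parent edge of each such node, if it has one, to the edge to its chosen child. This partitions the edges into vertical *long paths*. The parent edge of a node of height $s$ lies on a long path with more than $s$ edges. For a long path $\Pi$, put
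$$w(\Pi,\Delta)=\min(|\Pi|,\Delta)^{3/2}\Delta^{-1/2}.$$
Summing two geometric series for each $\Pi$ gives
$$\sum_\Pi\sum_{i\ge0}w(\Pi,2^i)\lesssim|T|.\tag{4}$$

The first special family consists of pairs at a single scale. We bound it by chaining [12, Chapter 11].

**Lemma 6.** *Let $\Delta=2^I$ with $I\ge0$, and let $U$ be the node set of $m\ge1$ subtrees of tree diameter at most $\Delta$. Let $\mathcal P$ be the set of long paths whose top edge lies in one of these subtrees, and put $w=\sum_{\Pi\in\mathcal P}w(\Pi,\Delta)$. Let $F$ consist of $N$ pairs in $U$ with $d(e)\le\Delta$. Then there is a function $\Gamma\ge0$ of the signs, with $\mathbb E\Gamma^2\lesssim1$, such that all cut measures satisfy*
$$\Big|\sum_{e\in F}\xi_e\rho_\mu(e)\Big|\le\Gamma\sqrt{N\Delta\,\big(m\min(1+|\mu|,\Delta)+w\big)}.$$

*Proof.* *Nets.* Let $U_0=U$. For $i<I$, let $U_{i+1}$ be a maximal subset of $U_i$ with pairwise tree distances at least $2^{i+1}$. Give each $v\in U_i$ a *representative* in $U_{i+1}$ at tree distance less than $2^{i+1}$. For $v\in U$, taking representatives repeatedly defines $v^{(i)}\in U_i$. We claim that
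$$|U_i|\le6h_i/2^i,\quad\text{where}\quad h_i=m\Delta+\sum_{\Pi\in\mathcal P,\ |\Pi|\ge2^{i-2}}\min(|\Pi|,\Delta).\tag{5}$$

Put $s=2^i$. Assign each node of $U_i$ to a subtree that contains it. Move it $\lfloor s/4\rfloor$ steps upward, stopping at the top of that subtree. The images are at least $s/2$ apart, and at most $m$ of them are the top of their subtree. The parent edge of any other image lies in its subtree and on a long path $\Pi$ with $|\Pi|\ge s/4$. There are two cases.

- The top edge of $\Pi$ is outside the subtree. Each subtree has at most one such path, and it accounts for at most $1+2\Delta/s\le3\Delta/s$ images.
- The top edge is inside. Then $\Pi\in\mathcal P$, and the image is within $\min(|\Pi|,\Delta)$ of the top of $\Pi$. The path carries at most $1+2\min(|\Pi|,\Delta)/s\le6\min(|\Pi|,\Delta)/s$ such images.

This proves (5).

*A uniform bound on increments.* For a 0/1 labeling $y$ of $U$, let $f^i(y)\in\{0,1\}^F$ indicate the pairs $(a,b)$ with $y(a^{(i)})\ne y(b^{(i)})$. For $0\le i\le t\le I$, put $g^{t,i}=f^i-f^{i+1}$ if $i<t$, and $g^{t,t}=f^t$. Then $f^0=\sum_{i\le t}g^{t,i}$, and $g^{t,i}(y)$ depends only on the labels of $U_i$.

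Define weights $p(t,i,y)$ for labelings $y$ of $U_i$ as follows. Label $U_t$ uniformly at random. For $l=t-1,\dots,i$, let each node of $U_l\setminus U_{l+1}$ disagree with its representative independently with probability $2^{l-t}$. Let $p(t,i,y)$ be the probability of obtaining $y$, multiplied by $2^{t-I-1}2^{i-t-1}$. All these weights together sum to at most 1.

Every vector $g$ satisfies $\mathbb E\exp(\langle\xi,g\rangle^2/(4\|g\|_2^2))\le\sqrt2$, where $0/0=0$. Put
$$\Sigma=\sum_{t,i,y}p(t,i,y)\exp\frac{\langle\xi,g^{t,i}(y)\rangle^2}{4\|g^{t,i}(y)\|_2^2},\qquad\Gamma_0=\sqrt{1+\ln(1+\Sigma)}.$$
Then $\mathbb E\Gamma_0^2\le2$. Since each summand is at most $\Sigma$,
$$|\langle\xi,g^{t,i}(y)\rangle|\le2\Gamma_0\,\|g^{t,i}(y)\|_2\sqrt{1+\ln(1/p(t,i,y))}.\tag{6}$$

*Measures with $|\mu|\le\Delta$.* Let $t\ge0$ be minimal with $2^t\ge|\mu|$. Add weight on the empty set until the total is $2^t$. Let $Y$ be the indicator of a set drawn from the normalized measure. It separates nodes $v,v'$ with probability at most $2^{-t}\operatorname{dist}_T(v,v')$. Hence
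$$\mathbb E_Y\|g^{t,i}(Y)\|_2^2\le4N2^{i-t}.$$
Using $-\ln(1-q)\le2q$ for $q\le\frac12$, we also get
$$\begin{aligned}\mathbb E_Y\Big[1+\ln\frac1{p(t,i,Y)}\Big]&\le I-i+3+|U_t|+\sum_{l=i}^{t-1}|U_l|\,2^{l+1-t}(t-l+1)\\&\lesssim(t-i+1)^2\,h_i/2^t.\end{aligned}$$
The last step uses (5), $h_l\le h_i$ for $l\ge i$, and $h_i/2^t\ge2^{I-t}\ge I-t+1$.

Now $\sum_e\xi_e\rho_\mu(e)=2^t\sum_{i\le t}\mathbb E_Y\langle\xi,g^{t,i}(Y)\rangle$. Apply (6) and then Cauchy–Schwarz, first in $Y$ and then in $i$:
$$\Big|\sum_e\xi_e\rho_\mu(e)\Big|\lesssim\Gamma_0\sqrt N\sum_{i\le t}(t-i+1)\sqrt{2^ih_i}\lesssim\Gamma_0\Big(N\sum_{i\le t}2^{(i+t)/2}h_i\Big)^{1/2}.$$
A path $\Pi$ contributes to $h_i$ only if $2^i\le\min(4|\Pi|,\Delta)$. So the last sum is $\lesssim\Delta(m2^t+w)$. Since $2^t\le2\min(1+|\mu|,\Delta)$, the claim holds for these measures with a constant multiple of $\Gamma_0$.

*Arbitrary measures.* We use the classical exponential transform of $\ell_1$-metrics; see [5]. Draw each set $S$ an independent Poisson number of times, with mean $\mu_S/\Delta$, and form the symmetric difference of all drawn sets. Let $\mu'$ be $\Delta$ times its distribution. Then $|\mu'|=\Delta$ and
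$$\rho_{\mu'}=\tfrac\Delta2\big(1-\exp(-2\rho_\mu/\Delta)\big)\le\rho_\mu,$$
so $\mu'$ is a cut measure. On $[0,\Delta]$ this transform has derivative at least $\exp(-2)$. Therefore $\rho_\mu(e)=\psi(\rho_{\mu'}(e))$ for all $e\in F$, with a fixed $\exp(2)$-Lipschitz function $\psi$ that vanishes at 0. By (1) with $p=2$ and the previous case,
$$\mathbb E\sup_\mu\Big|\sum_e\xi_e\rho_\mu(e)\Big|^2\lesssim N\Delta(m\Delta+w).$$
Divide this supremum of absolute values by $\sqrt{N\Delta(m\Delta+w)}$, and add it to the multiple of $\Gamma_0$. The sum is the required $\Gamma$. □

The second special family may involve many scales. We use the fact that a laminar family on $h\ge1$ elements has at most $h-1$ distinct members of size at least 2.

**Lemma 7.** *If the tree paths of the pairs in $F$ form a laminar family of edge sets, then $\mathcal R(F)\le8\big(|T|\sum_{e\in F}\operatorname{dist}_T(e)\big)^{1/2}$.*

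*Proof.* For a tree edge $f$, order the $n_f$ pairs whose paths contain $f$ by path length. Let $M_f$ be the largest absolute value of a partial sum of their signs. Doob's inequality gives $\mathbb EM_f\le2\sqrt{n_f}$.

Fix a node set $S$, and group the pairs by the intersection of their path with $\delta_T(S)$. Call this intersection the *trace*. The set $S$ separates a pair exactly if its trace has odd size. If a trace contains $f$, its pairs are consecutive in the order at $f$. Their signs therefore sum to at most $2M_f$ in absolute value.

The traces are laminar. By Hall's theorem, those of size at least 2 have distinct representatives. Each singleton trace represents itself, so each edge is used at most twice. Hence the signs of the separated pairs sum to at most $4\sum_{f\in\delta_T(S)}M_f$ in absolute value.

Weight this bound by $\mu_S$ and use $\rho_\mu(f)\le1$. We get $\mathcal R(F)\le8\sum_f\sqrt{n_f}$, and Cauchy–Schwarz finishes the proof. □

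### A.3 Proof of Proposition 1

Let $\kappa_N$ be the least constant such that $\mathcal R(F)\le\kappa_N\sqrt{d(F)L}$ holds in all spaces $X$ for all families of at most $N$ pairs. Since $\mathcal R(F)\le d(F)\le NL$, we have $\kappa_N\le\sqrt N<\infty$. We show that $\kappa_N\le\kappa_N/2+O(1)$, which proves the proposition.

Put $\Lambda=32^3$, and discard the pairs with $d(e)=0$. Scale $d$ so that $d(e)\ge\Lambda$ for all remaining pairs, and so that $L$ is at least $N$ and at least the number of tree edges. Subdivide the tree into a unit tree with $\ell\le2L$ edges. Apply Lemma 5 to obtain $T$ with $|T|\le4L$, and root $T$.

A pair has *level* $j$ if $r_{j-1}<d(e)\le r_j$. Thus $3\le j\le J$. Put $s_j=r_{j-3}$. Enlarge $Z_j$ by the top nodes of all long paths with more than $s_j$ edges. A long path $\Pi$ adds at most $2\Lambda|\Pi|$ to $\sum_jr_j|Z_j|$, so this sum remains $\lesssim L$.

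*Exceptional pairs.* A pair of level $j$ is *exceptional* if both ends are within tree distance $22r_j$ of $Z_j$. Let $N_j$ be the number of these pairs. Apply Lemma 6 to the balls of radius $22r_j$ around $Z_j$, with $\Delta=64r_j$. The exceptional pairs contribute to $\mathcal R(F)$ at most a constant times
$$\sum_j\Big(N_jr_j\Big(r_j|Z_j|+\sum_\Pi w(\Pi,64r_j)\Big)\Big)^{1/2}\lesssim\sqrt{d(F)L}.$$
Here we used Cauchy–Schwarz, (4), and $\sum_jN_jr_j\le32\,d(F)$.

For every other pair $e$ of level $j$, Lemma 5 shows that the tree path $T_e$ has at most $22r_j$ edges. The path avoids $Z_j$, since otherwise $e$ would be exceptional.

*Blocks.* For an integer $\theta$, call a node an *$i$-grid node* if its depth is congruent to $\theta$ modulo $r_i$. Split every $i$-grid node into one copy per incident edge. The resulting components partition the edges of $T$ into *$i$-blocks*. These are subtrees of diameter at most $2r_i$, and the $i$-blocks refine the $(i+1)$-blocks.

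A non-exceptional pair of level $j$ is *broken* if $T_e$ contains a $(j+3)$-grid node. For $\theta$ uniform modulo $r_{J+3}$, this has probability at most $23/\Lambda$. Fix $\theta$ so that the broken pairs form a family $F^{\rm br}$ with $d(F^{\rm br})\le23\,d(F)/\Lambda$. Call the remaining pairs *good*. The path of a good pair of level $j$ lies in a single $(j+3)$-block.

*Cutting good pairs into pieces.* Let $e=(a,b)$ be good of level $j$, and put $s=s_j$. The path $T_e$ has more than $r_{j-1}=1024s$ edges and consists of two legs below its highest node. One leg, say that of $b$, has at most $s$ edges. Otherwise the highest node would have two children of height at least $s$. It would then be the top of a long path with more than $s$ edges, and so belong to $Z_j$.

Let $v_0,\dots,v_m$ be the $(j-3)$-grid nodes on the leg of $a$ at tree distance at least $s$ from $a$, in upward order. Then $m\le22\Lambda$, and both $\operatorname{dist}_T(a,v_0)$ and $\operatorname{dist}_T(v_m,b)$ are at most $2s$. All nodes from $v_0$ to $v_m$ have height at least $s$ and avoid $Z_j$. So the edges between them lie on one long path. The *pieces* of $e$ are
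$$(a,v_0),\ (v_0,v_1),\ \dots,\ (v_{m-1},v_m),\ (v_m,b).$$
Each piece inherits the sign $\xi_e$. Define $\operatorname{err}_e(\mu)$ as $\rho_\mu(e)$ minus the sum of $\rho_\mu$ over the pieces. We bound the end pieces, the middle pieces and the errors separately.

*End pieces and broken pairs.* The first pieces, the last pieces and $F^{\rm br}$ are three families of at most $N$ pairs. Each has total distance at most $64\,d(F)/\Lambda$, and all ends lie on $T$, which has length at most $4L$. Together they contribute at most
$$\frac{48}{\sqrt\Lambda}\,\kappa_N\sqrt{d(F)L}\le\frac{\kappa_N}2\sqrt{d(F)L}.$$

*Middle pieces.* Fix $1\le i\le22\Lambda$, and take the piece $(v_{i-1},v_i)$ of each good pair that has one. Each is an interval of a long path between consecutive grid depths. The grids are nested, so these intervals are laminar. Their total tree length is at most $d(F)$. Applying Lemma 7 for each of the constantly many $i$ bounds the middle pieces by $O(\sqrt{d(F)L})$.

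*Errors.* Let $B$ range over the $(j+3)$-blocks that contain the path of a good pair of level $j$. Blocks for different $j$ count as different. Let $F_B$ be the family of these pairs, and put $\Delta_B=2r_{j+3}$. Call a node set $S$ *active in $B$* if $\delta_T(S)$ meets at least two $(j-3)$-blocks inside $B$. Let $\mu_B$ be the restriction of $\mu$ to the sets active in $B$.

Edges from different pieces of a pair $e\in F_B$ lie in different $(j-3)$-blocks. If $S$ is not active in $B$, then $\delta_T(S)$ meets at most one piece, and $S$ contributes nothing to $\operatorname{err}_e$. Thus $\operatorname{err}_e(\mu)=\operatorname{err}_e(\mu_B)$.

Next we show that the measures $\mu_B$ have small total weight. Fix $S$. The traces $\delta_T(S)\cap B$ are laminar, and they have size at least 2 when $S$ is active in $B$. A nonempty trace occurs at most once per level. If it occurs at level $j$, then for $j'\ge j+6$ it lies in a single $(j'-3)$-block, so it cannot make $S$ active at level $j'$. Hence $S$ is active in at most $6|\delta_T(S)|$ blocks, and
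$$\sum_B|\mu_B|\le6\sum_S\mu_S|\delta_T(S)|\le6|T|.\tag{7}$$

For each $B$, apply Lemma 6 with the single subtree $B$ and $\Delta=\Delta_B$. Do so for $F_B$ and for each of its at most $22\Lambda+2$ families of pieces. Let $\Gamma_B$ be the sum of the resulting functions, and let $w_B$ be the weight in that lemma. Then $\mathbb E\Gamma_B^2\lesssim1$, and every cut measure satisfies
$$\begin{aligned}\Big|\sum_{e\text{ good}}\xi_e\operatorname{err}_e(\mu)\Big|&\le\sum_B\Gamma_B\sqrt{|F_B|\Delta_B\,(1+|\mu_B|+w_B)}\\&\le\Big(\sum_B\Gamma_B^2|F_B|\Delta_B\Big)^{1/2}\Big(\sum_B(1+|\mu_B|+w_B)\Big)^{1/2}.\end{aligned}$$
The first factor does not depend on $\mu$. Its expectation is $\lesssim\sqrt{d(F)}$, because $\Delta_B\lesssim d(e)$ for $e\in F_B$. For the second factor, there are at most $N\le L$ blocks. Blocks of one level are edge-disjoint, so (4) gives $\sum_Bw_B\lesssim|T|$. Together with (7), the second factor is $\lesssim\sqrt L$ for every $\mu$.

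Adding all contributions gives $\mathcal R(F)\le(\kappa_N/2+O(1))\sqrt{d(F)L}$. Hence $\kappa_N$ is bounded independently of $N$. □
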